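# A Guaranteed Upper Bound with Small Expected Error for Non-Increasing Convex Functions with Convex Marginal Return Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a non-increasing convex function with convex marginal return functions, and let $X$ have $n$ independent, bounded components. Donohue and Birge bounded $E[f(X)]$ from above with two function evaluations, but the error can be nearly the whole range of $f$. We extend their result to a family of bounds built from randomly arranged scenarios. Every arrangement gives a valid bound. The expected error is at most $\varepsilon$ times the range of $f$ after $(9d/\varepsilon)^{O(1/\varepsilon^2)}$ evaluations, where $d=\min\{n,1/p^H\}$ and $p^H$ is the weight of the high scenario in the two-point bound. We also prove limits for all guaranteed bounds based on function evaluations. In the worst case over distributions, the exponent of $n$ attained by our family is optimal within a factor $2+o(1)$ as $\varepsilon\to0$. For uniform binary components and large $n$, $2^{\Theta(1/\varepsilon^2)}$ evaluations are necessary and sufficient.

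**Keywords:** Upper Bound, Supermodular Function, Stochastic Programming, Evaluation Complexity

## 1 Introduction

An upper bound on an expected recourse cost certifies the quality of a decision in a stochastic program. Sampling estimates such a cost cheaply, but only at a stated confidence level, and bounds that hold with certainty are much more expensive. The Edmundson-Madansky bound [10] uses $2^n$ evaluations for $n$ random components. Maggioni and Spinelli [11] survey the alternatives. Some structure is needed if a bound is to be both cheap and accurate: Hinrichs, Novak and Woźniakowski [8] showed that deterministic integration of monotone functions, or of convex functions, takes exponentially many evaluations.

Donohue and Birge [6] found useful structure in network recourse functions. For non-increasing convex functions with convex marginal return functions, a form of supermodularity, they obtained a bound from two evaluations by making the components perfectly correlated. The best bound that holds for every dependence structure with given marginals is the comonotone bound (Tchen [16]). Long, Qi and Zhang [9] used worst-case distributions of this type in two-stage distributionally robust problems. These bounds gain nothing from independence, and their error can be nearly the whole range of the function.

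The closest result to ours is by Adamczyk, Ueltzen and Vondrák [1, Theorem 1.2]. For the uniform distribution on $\{0,1\}^n$, they construct a distribution on $n^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ points that bounds the mean of every nonnegative submodular function from below, within a factor $1-\varepsilon$.

In this paper, we treat arbitrary independent bounded components under the hypotheses of [6]. The scenarios are chosen at random, but chance affects only the tightness of the bound and never its validity. With errors measured in expectation and relative to the range of $f$, the results are as follows.

* For integers $1\le K<M$, a bound using $1+\binom MK$ evaluations has error at most $K^Ke^{-K}/K!+dK/M$. Here $d=\min\{n,1/p^H\}$, with $p^H$ the high-scenario weight of [6]. The cost of a given accuracy is therefore polynomial in $n$, and it is independent of $n$ when $p^H$ is bounded away from zero.
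* For uniform binary components, error $\varepsilon$ is reached with $2^{O(1/\varepsilon^2)}$ evaluations. For small $\varepsilon$ and large $n$, every guaranteed bound based on evaluations needs $2^{\Omega(1/\varepsilon^2)}$.
* Suppose the number of evaluations grows faster than $n^K$ and more slowly than $n^{K+1}$. As $n\to\infty$, the best error in the worst case over distributions is exactly $1/e$ if $K=1$. For large $K$ it lies between $(1-o(1))/\sqrt{4\pi K}$ and $1/\sqrt{2\pi K}$.

Compared with [1], we allow general marginals, remove the dependence on $n$ in the uniform case, and prove lower limits. Their theorem is stronger in two other respects: it needs no monotonicity, and one fixed set of points is accurate for all functions at once.

Several ingredients come from earlier work. Our scenarios combine Latin hypercube sampling [13] with the common shocks of Marshall and Olkin [12]. That such positive dependence raises supermodular expectations is known (Christofides and Vaggelatou [5]) and is also used in [1]. Buchbinder and Feldman [3] use unions of independently activated sets in submodular maximization. The case $K=1$ of our inequality is essentially the correlation gap inequality [2, 4], and the constant $K^Ke^{-K}/K!$ appears in Yan's correlation gap for uniform matroids [18]. The lower limits use the standard method of indistinguishable functions, as in [8], and one of them uses Shearer's polynomial [15].

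## 2 Development of the Upper Bound

Let $X=(X_1,\dots,X_n)$ have independent components, and let $x_i^L<x_i^H$ be the finite endpoints of the support of $X_i$. Write $\Xi=\prod_i[x_i^L,x_i^H]$, with lowest corner $x^L$ and highest corner $x^H$. The symbols $\vee$ and $\wedge$ denote the componentwise maximum and minimum, $[n]=\{1,\dots,n\}$, and $s_+=\max\{s,0\}$.

**Definition:** A function $f:\Xi\to\mathbb R$ is *admissible* if it is non-increasing and convex and has convex marginal return functions. The last condition means that $f(x+\delta e_j)-f(x)$ is non-decreasing in each $x_i$, for all $j$ and all $\delta\ge0$.

An admissible function is supermodular (Topkis [17]):
$$f(x\vee y)+f(x\wedge y)\ge f(x)+f(y).\tag{1}$$
Put
$$\bar f=E[f(X)],\qquad \Delta(f)=f(x^L)-f(x^H),\qquad p^H=\min_i\frac{E[X_i]-x_i^L}{x_i^H-x_i^L}.$$
The main theorem of [6] states that
$$\bar f\le(1-p^H)f(x^L)+p^Hf(x^H)\equiv\mathbf{HL_0}.$$

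We begin with an inequality for maxima of randomly selected points. For $0<p<1$ and integers $1\le K\le M$, let
$$\gamma=\sum_{k=0}^{K-1}\Big(1-\frac kK\Big)\binom Mkp^k(1-p)^{M-k}.\tag{2}$$

**Lemma 2.1** *Let $f$ be admissible and let $z^0,\dots,z^M\in\Xi$. For $A\subseteq[M]$ put $z^A=z^0\vee\bigvee_{b\in A}z^b$. Let $S$ contain each element of $[M]$ independently with probability $p$. Then*
$$E[f(z^S)]\le\gamma f(z^0)+(1-\gamma)\binom MK^{-1}\sum_{|A|=K}f(z^A).\tag{3}$$
*In particular, taking $K=M$,*
$$E[f(z^S)]\le(1-p)f(z^0)+pf(z^{[M]}).\tag{4}$$

**Proof:** We have $z^{A\cup A'}=z^A\vee z^{A'}$ and $z^{A\cap A'}\le z^A\wedge z^{A'}$. By (1) and monotonicity, $g(A)=f(z^A)$ is a non-increasing supermodular set function. Let $a_k$ be its average over the sets of size $k$. For a uniformly random ordering $b_1,\dots,b_M$ of $[M]$ and $1\le k<M$,
$$\begin{aligned}a_{k+1}-a_k&=E[g(\{b_1,\dots,b_{k+1}\})-g(\{b_1,\dots,b_k\})]\\&\ge E[g(\{b_2,\dots,b_{k+1}\})-g(\{b_2,\dots,b_k\})]=a_k-a_{k-1}.\end{aligned}$$
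Thus $a_k$ is convex and non-increasing in $k$, and so $a_k\le a_K+(1-k/K)_+(a_0-a_K)$. Averaging over $k=|S|$ gives (3). If $K=M$, then $\gamma=E[1-|S|/M]=1-p$. $\square$

The scenarios are built from quantiles at geometrically spaced levels. Define
$$\psi_i(u)=\max\{t\in[x_i^L,x_i^H]:P(X_i<t)\le u\},\qquad y_{i,j}=\psi_i\big((1-p)^j\big),\quad j\ge0.$$
Then $x_i^H=y_{i,0}\ge y_{i,1}\ge\cdots$. We may assume that $X_i=\psi_i(U_i)$, with the $U_i$ independent and uniform on $(0,1)$. Let $J_i$ be the least $j\ge1$ with $(1-p)^j\le U_i$, and put $\tilde X_i=y_{i,J_i}$. Then
$$P(J_i>j)=(1-p)^j,\qquad \tilde X_i\le X_i\le y_{i,J_i-1}.\tag{5}$$

Given permutations $\pi_1,\dots,\pi_n$ of $[M]$, form the points
$$w^b=(y_{1,\pi_1(b)},\dots,y_{n,\pi_n(b)}),\quad b\in[M],\qquad w^A=x^L\vee\bigvee_{b\in A}w^b.$$

**Theorem 2.1** *Let $0<p<1$ and $1\le K\le M$, and let $\gamma$ be given by (2). For every admissible $f$ and every choice of the permutations,*
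$$\bar f\le\gamma f(x^L)+(1-\gamma)\binom MK^{-1}\sum_{|A|=K}f(w^A)\equiv\mathbf B.$$

**Proof:** Take independent Bernoulli($p$) variables $\xi_{ib}$, for $i\in[n]$ and $b\in[M]$. Let $Z_i$ be the largest of $x_i^L$ and the numbers $w_i^b$ with $\xi_{ib}=1$. The $Z_i$ are independent. Each is distributed as the variable that equals $\tilde X_i$ if $J_i\le M$ and $x_i^L$ otherwise. By (5) and monotonicity, $\bar f\le E[f(Z)]$.

For $b=1,\dots,M$ in turn, replace $\xi_{1b},\dots,\xi_{nb}$ by a single new Bernoulli($p$) variable $\xi_b$. No such step decreases $E[f(Z)]$. To see this, condition on the variables belonging to the other values of $b$, and let $z^0$ be the vector that they alone produce. Then apply (4) to the $n$ points $z^i$ obtained from $x^L$ by raising coordinate $i$ to $w_i^b$.

After the last step, $Z=w^S$ with $S=\{b:\xi_b=1\}$. Inequality (3) completes the proof. $\square$

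The bound of [6] is the first member of this family. Replace $X$ by its two-point Edmundson-Madansky distribution, which cannot decrease $\bar f$, and take $K=M=1$ and $p=p^H$. Then $w^1=x^H$ and $\gamma=1-p^H$, so $\mathbf B=\mathbf{HL_0}$.

Since all permutations are allowed, we may choose them at random. Let
$$c_K=\frac{K^Ke^{-K}}{K!},\qquad d=\min\{n,1/p^H\}.$$
Stirling's formula gives $c_K\le1/\sqrt{2\pi K}$.

**Theorem 2.2** *Let $1\le K<M$ and $p=K/M$, and let the permutations be independent and uniformly distributed. For every admissible $f$,*
$$E[\mathbf B]-\bar f\le c_K\big(f(x^L)-\bar f\big)+\min\Big\{np\,\Delta(f),\ \frac p{p^H}\big(f(x^L)-\bar f\big)\Big\}.\tag{6}$$
*In particular, $E[\mathbf B]-\bar f\le(c_K+dK/M)\Delta(f)$. If every $X_i$ is Bernoulli($p$), the second term of (6) can be omitted.*

**Proof:** Fix $A$ with $|A|=K$. The components $w_i^A=y_{i,\min\pi_i(A)}$ are independent. For $j\le M-K$,
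$$P(\min\pi_i(A)>j)=\prod_{l=0}^{j-1}\Big(1-\frac K{M-l}\Big)\le(1-p)^j,$$
and the probability is zero for larger $j$. Hence $w^A$ stochastically dominates $\tilde X$, and $E[f(w^A)]\le E[f(\tilde X)]$. It follows that
$$E[\mathbf B]-\bar f\le\gamma\big(f(x^L)-\bar f\big)+r,\qquad r\equiv E[f(\tilde X)]-\bar f\ge0.$$
For Bernoulli($p$) components, $\tilde X$ is distributed as $X$, so $r=0$. It remains to bound $\gamma$ and, in general, $r$.

First, $\gamma$ is the mean of the convex function $(1-k/K)_+$ at a sum $k$ of $M$ independent Bernoulli($p$) variables. On the integers, a convex function lies above the line through its values at $0$ and $1$. Replacing a summand by a Poisson($p$) variable therefore cannot decrease the mean. With $P_k=e^{-K}K^k/k!$ and $P_{-1}=0$, this gives
$$\gamma\le\sum_{k=0}^{K-1}(1-k/K)P_k=\sum_{k=0}^{K-1}(P_k-P_{k-1})=P_{K-1}=c_K.$$

Next, the event that all $J_i\ge2$ has probability $(1-p)^n$. Conditionally on it, $(J_i-1)_i$ has the original law of $(J_i)_i$. By (5),
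$$\bar f\ge(1-p)^nE[f(\tilde X)]+\big(1-(1-p)^n\big)f(x^H).$$
Hence $r\le np\,\Delta(f)$.

Finally, put $\delta=p/p^H$. We show that $r\le\delta(f(x^L)-\bar f)$, which is clear if $\delta\ge1$. Suppose $\delta<1$. Obtain $W$ from $X$ by resetting each component to $x_i^L$, independently with probability $\delta$. By (5), $P(\tilde X_i\ge s)\ge P(X_i\ge s)-p$. The function $P(X_i\ge s)$ is non-increasing in $s$, so its average over $[x_i^L,t]$ is at least its average over $[x_i^L,x_i^H]$, which is at least $p^H$. Thus
$$\int_{x_i^L}^tP(\tilde X_i\ge s)\,ds\ge(1-\delta)\int_{x_i^L}^tP(X_i\ge s)\,ds=\int_{x_i^L}^tP(W_i\ge s)\,ds.$$
Equivalently, $E[(t-\tilde X_i)_+]\le E[(t-W_i)_+]$ for all $t\in[x_i^L,x_i^H]$.

A non-increasing convex function on this interval is a bounded pointwise limit of its piecewise linear interpolants. Each interpolant is a constant plus a nonnegative combination of functions $(t-\cdot)_+$. Replacing one independent component at a time, we obtain $E[f(\tilde X)]\le E[f(W)]$. Now condition on $X$ and apply (4) with selection probability $1-\delta$, with $z^0=x^L$, and with $z^i$ equal to $x^L$ except for the value $X_i$ in coordinate $i$. This gives $E[f(W)]\le\delta f(x^L)+(1-\delta)\bar f$, as required. $\square$

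Convexity was used only for the term containing $p^H$. Theorem 2.1 and the estimate with $np\,\Delta(f)$ hold for every measurable, non-increasing, supermodular $f$.

**Corollary 2.1** *Let $0<\varepsilon<1$, $K=\lceil2/(\pi\varepsilon^2)\rceil$, $M=\lceil2dK/\varepsilon\rceil$ and $p=K/M$. Then $\mathbf B$ uses at most $1+(9d/\varepsilon)^K$ evaluations. For every admissible $f$, it satisfies $\mathbf B\ge\bar f$ always and $E[\mathbf B]\le\bar f+\varepsilon\Delta(f)$. The least of $k$ independent copies of $\mathbf B$ exceeds $\bar f+2\varepsilon\Delta(f)$ with probability at most $2^{-k}$.*

**Proof:** Both $c_K$ and $dK/M$ are at most $\varepsilon/2$. Also $\binom MK\le(eM/K)^K$ and $M/K\le3d/\varepsilon$. The last claim follows from Markov's inequality for $\mathbf B-\bar f\ge0$. $\square$

The scenarios and weights do not depend on $f$, so the bound can be optimized over first-stage decisions. Suppose each decision has an admissible cost function with range at most $\Delta$. The minimum of $\mathbf B$ over decisions, when attained, bounds the true expected cost of its minimizer. This minimum is at most the value of $\mathbf B$ at any fixed decision, so its expectation exceeds the true optimal value by at most $\varepsilon\Delta$. The number of first-stage variables plays no role.

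## 3 The Number of Evaluations Required

A *guaranteed procedure* for $X$ knows the distribution of $X$ but learns about $f$ only by evaluating it at points of $\Xi$. It may choose the points adaptively and at random, and an evaluation may return derivatives as well as the value. For every admissible $f$, its output must be at least $\bar f$ with probability one. Define
$$\operatorname{gap}(X,N)=\inf\ \sup_f\frac{E[\text{output}]-\bar f}{\Delta(f)}.$$
The infimum is over guaranteed procedures making at most $N$ evaluations, and the supremum is over non-constant admissible $f$. Let $\operatorname{gap}_n(N)$ be the supremum of $\operatorname{gap}(X,N)$ over all $X$ with $n$ independent bounded components.

Call a $C^2$ function $G$ on $[0,1]^n$ *regular* if $\partial_iG\le0$ for all $i$ and $\partial_i\partial_jG\ge0$ for $i\ne j$. Such a function need not be convex. The first lemma restores convexity by a change of variables.

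**Lemma 3.1** *Let every $X_i$ have support $\{0,1\}$. Let $\mathcal G$ be a finite family of regular functions, and let $G_0\in\mathcal G$ satisfy $\Delta(G_0)\le C$, where $C>0$. Suppose that for any $N$ points of $[0,1]^n$, some $G\in\mathcal G$ coincides with $G_0$ near each point and has $E[G(X)]\ge E[G_0(X)]+c$. Then $\operatorname{gap}(X,N)\ge c/C$.*

**Proof:** We may assume $c>0$. Fix $\eta>0$. For $\lambda>0$ let $\chi(s)=\lambda^{-1}\ln(1+(e^\lambda-1)s)$. This is an increasing bijection of $[0,1]$ with $\chi''=-\lambda(\chi')^2$. Put
$$f_G(x)=G(\chi(x_1),\dots,\chi(x_n))-\frac\eta n\sum_i\chi(x_i).$$
With $\Lambda=\operatorname{diag}(\chi'(x_i))$,
$$\nabla^2f_G=\Lambda\big[\nabla^2G+\lambda\operatorname{diag}(\eta/n-\partial_iG)\big]\Lambda.$$
For large $\lambda$, this matrix is positive semidefinite throughout the cube for all $G\in\mathcal G$. Its off-diagonal entries are nonnegative, and $f_G$ is non-increasing. So every $f_G$ is admissible.

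Since $\mathcal G$ is finite, almost every outcome of a procedure's random choices gives valid outputs for all the $f_G$. Fix such an outcome and run the procedure on $f_{G_0}$. Choose $G$ for the images under $\chi$ of the points evaluated. The run on $f_G$ is identical, so the output is at least $E[f_G(X)]\ge E[f_{G_0}(X)]+c$. As $\Delta(f_{G_0})\le C+\eta$, letting $\eta\to0$ proves the claim. $\square$

Our regular functions are smoothed shortage costs, in which the amount of smoothing varies from point to point. For $\tau>0$, $t\ge0$ and a standard normal variable $\xi$, let
$$h(u)=\tau\ln\big(1+e^{(1-u)/\tau}\big),\qquad\Gamma(u,t)=E[h(u+\sqrt t\,\xi)].$$
Since $(1-u)_+\le h(u)\le(1-u)_++\tau$,
$$\sqrt{t/(2\pi)}-|1-u|\le\Gamma(u,t)\le\sqrt{t/(2\pi)}+|1-u|+\tau.\tag{7}$$

**Lemma 3.2** *Let $m>0$ and $u(z)=\sum_iz_i/m$. Let $t\ge0$ be a $C^2$ function on $[0,1]^n$ such that*
$$|\partial_it|\le2a\tau/m,\qquad|\partial_i\partial_jt|\le2b/m^2\quad(i\ne j),$$
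*where $a,b\ge0$ and $2a+a^2+b\le1$. Then $\Phi(z)=\Gamma(u(z),t(z))$ is nonnegative and regular.*

**Proof:** Put $\sigma=-h'\in(0,1)$. Then $\tau h''=\sigma(1-\sigma)$, $\tau h'''=(2\sigma-1)h''$ and $\tau^2h''''=(1-6\sigma(1-\sigma))h''$. Taking expectations gives
$$0\le\tau\Gamma_{uu}\le-\Gamma_u,\qquad|\Gamma_{uuu}|\le\Gamma_{uu}/\tau,\qquad|\Gamma_{uuuu}|\le\Gamma_{uu}/\tau^2.$$
All derivatives of $h$ of positive order are bounded. Hence $\Gamma$ is smooth up to $t=0$ and satisfies the heat equation $\Gamma_t=\Gamma_{uu}/2$. Therefore
$$\partial_i\Phi=\Gamma_u/m+\tfrac12\Gamma_{uu}\partial_it\le(\Gamma_u+a\tau\Gamma_{uu})/m\le0,$$
and for $i\ne j$,
$$\begin{aligned}\partial_i\partial_j\Phi&=\frac{\Gamma_{uu}}{m^2}+\frac{\Gamma_{uuu}}{2m}(\partial_it+\partial_jt)+\frac{\Gamma_{uuuu}}4\,\partial_it\,\partial_jt+\frac{\Gamma_{uu}}2\,\partial_i\partial_jt\\&\ge\frac{\Gamma_{uu}}{m^2}(1-2a-a^2-b)\ge0.\qquad\square\end{aligned}$$

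For the rest of this section, fix a $C^2$ function $\beta$ on $[0,1]$ with $\beta=0$ on $[0,2/3]$, $\beta(1)=1$ and $0\le\beta'\le4$.

**Theorem 3.1** *Let $X$ be uniform on $\{0,1\}^n$. For every integer $K\ge1$, $\operatorname{gap}(X,4^K)\le1/\sqrt{2\pi K}$. If $K\ge4$, $n\ge K^2$ and $1\le N\le\frac12e^{K/4}$, then*
$$\operatorname{gap}(X,N)\ge\frac1{41\sqrt K}-\frac3K.$$

**Proof:** The first claim follows from Theorems 2.1 and 2.2 with $M=2K$.

For the second, take $m=n/2$, $\tau=1/K$ and $G_0(z)=h(u(z))$. This function is regular, and $\Delta(G_0)=h(0)-h(2)=1$. Given $N$ points, round them to nearest vertices $s^1,\dots,s^N$. For $\omega\in\{0,1,*\}^n$ let
$$V(\omega)=\min\Big\{K,\ \min_l\#\{i:\omega_i=1-s_i^l\}\Big\}.$$
Put $\rho=4K/n\le1$. For $z\in[0,1]^n$, let the $\omega_i$ be independent, equal to $1$ with probability $\rho\beta(z_i)$, to $0$ with probability $\rho\beta(1-z_i)$, and to $*$ otherwise. Define $t(z)=E[V(\omega)]/(64K^2)$.

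Changing one $*$ to a digit raises $V$ by $0$ or $1$. The corresponding first and second differences of $V$ are thus at most $1$ in absolute value. At most one of $\beta'(z_i)$ and $\beta'(1-z_i)$ is nonzero, so
$$|\partial_it|\le\frac{4\rho}{64K^2}=\frac1{8Km},\qquad|\partial_i\partial_jt|\le\frac{16\rho^2}{64K^2}=\frac1{m^2}\quad(i\neq j).$$
Lemma 3.2, with $a=1/16$ and $b=1/2$, shows that $G=\Gamma(u,t)$ is regular. Only finitely many such $G$ arise. Near the $l$th given point, no $\omega_i$ can equal $1-s_i^l$. There $t=0$ and $G=G_0$.

Now take $z=X$. Each count in the definition of $V$ is then binomial with mean $2K$. By Chernoff's bound, it falls below $K$ with probability at most $e^{-K/4}$. Hence $V=K$ with probability at least $1/2$, and $E[t(X)]\ge1/(128K)$. Since $t\le1/(64K)$, we have $\sqrt t\ge8\sqrt K\,t$, so $E[\sqrt{t(X)}]\ge1/(16\sqrt K)$. Also $E|1-u(X)|\le n^{-1/2}\le1/K$. By (7),
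$$E[G(X)]-E[G_0(X)]\ge\frac1{16\sqrt{2\pi K}}-\frac3K.$$
Since $16\sqrt{2\pi}<41$, Lemma 3.1 gives the result. $\square$

Thus, for small $\varepsilon$ and $n$ at least a sufficiently large constant times $\varepsilon^{-4}$, error $\varepsilon$ costs $2^{\Theta(1/\varepsilon^2)}$ evaluations in the uniform case.

Dependence on $n$ becomes unavoidable when high values are rare. Write $\operatorname{supp}z=\{i:z_i>0\}$.

**Lemma 3.3** *Fix integers $K,m\ge1$ and constants $c$ and $C>0$. For $n>m$, let the $X_i$ be Bernoulli($m/n$). Suppose that to each family $\mathcal Q$ of subsets of $[n]$ there corresponds a regular function $\Phi_{\mathcal Q}$ with values in $[0,C]$. Write $\Phi_*$ for $\Phi_{\{[n]\}}$ and $\Phi_\emptyset$ for the function of the empty family, and suppose that*

1. *$\Phi_{\mathcal Q}(z)=\Phi_*(z)$ if $\operatorname{supp}z\subseteq Q$ for some $Q\in\mathcal Q$;*
2. *$\Phi_{\mathcal Q}(z)=\Phi_\emptyset(z)$ if $|Q\cap\operatorname{supp}z|\le K$ for all $Q\in\mathcal Q$;*
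3. *$\liminf_nE[\Phi_\emptyset(X)-\Phi_*(X)]\ge c$.*

*Then $\liminf_n\operatorname{gap}_n(N_n)\ge c/C$ whenever $N_n=o(n^{K+1})$.*

**Proof:** Fix $D\ge1$. Let $\zeta(s)=(1-s/D)_+^3$ and $\alpha(s)=1-\beta(1-s)$, so that $\alpha(0)=0$ and $\alpha=1$ on $[1/3,1]$. Put
$$G_{\mathcal Q}(z)=\zeta\Big(\sum_i\alpha(z_i)\Big)\,\Phi_{\mathcal Q}(\beta(z_1),\dots,\beta(z_n)),\qquad G_0=G_{\{[n]\}}.$$
Both factors are nonnegative and regular. By the product rule, $G_{\mathcal Q}$ is regular as well. Also $\Delta(G_0)\le C$.

Given points $z^1,\dots,z^{N_n}$, let $Q^l=\{i:z_i^l\ge1/2\}$. Let $\mathcal Q$ consist of those $Q^l$ with fewer than $D$ elements. Near $z^l$, we have $\alpha(z_i)=1$ for $i\in Q^l$ and $\beta(z_i)=0$ for $i\notin Q^l$. If $|Q^l|\ge D$, both $G_{\mathcal Q}$ and $G_0$ vanish there. Otherwise they coincide there by condition 1.

The probability that $\operatorname{supp}X$ meets some $Q\in\mathcal Q$ in more than $K$ elements is at most $N_n(Dm/n)^{K+1}$. Moreover, $\alpha(X_i)=\beta(X_i)=X_i$ and $1-3s/D\le\zeta(s)\le1$ for $s\ge0$. By condition 2,
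$$E[G_{\mathcal Q}(X)-G_0(X)]\ge E[\Phi_\emptyset(X)-\Phi_*(X)]-C\Big(\frac{3m}D+N_n\Big(\frac{Dm}n\Big)^{K+1}\Big).$$
Apply Lemma 3.1, let $n\to\infty$, and then let $D\to\infty$. $\square$

For $K=1$, a different construction gives the exact answer. Given a graph on $[n]$ and an integer $m\ge2$, Shearer's polynomial [15] is
$$Z(S)=\sum_{I\subseteq S,\ I\text{ independent}}(-1/m)^{|I|}.$$
Call $S$ *positive* if $Z(T)>0$ for all $T\subseteq S$. Set $g(S)=Z(S)$ if $S$ is positive, and $g(S)=0$ otherwise. Inequality (9) below is standard in this theory (see Scott and Sokal [14]), and we include its proof.

**Lemma 3.4** *The set function $g$ is non-increasing and supermodular.*

**Proof:** Let $\mathcal N_i$ be the set of neighbors of $i$. For $i\notin S$,
$$Z(S\cup i)=Z(S)-Z(S\setminus\mathcal N_i)/m.\tag{8}$$
We show by induction on $|S|$ that
$$\frac{Z(S\cup i)}{Z(S)}\le\frac{Z(T\cup i)}{Z(T)}\qquad\text{for positive }S,\ T\subseteq S,\ i\notin S.\tag{9}$$
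The case $S=\emptyset$ is trivial. Otherwise, add the elements of $S\cap\mathcal N_i$ to $S\setminus\mathcal N_i$ one at a time. This writes $Z(S)/Z(S\setminus\mathcal N_i)$ as a product of ratios $Z(S'\cup j)/Z(S')$ with $|S'|<|S|$. By (8), each ratio lies in $(0,1]$. Bound those with $j\notin T$ by $1$, and bound the others by the induction hypothesis for $S'\cap T\subseteq S'$. The resulting product telescopes, giving
$$0<\frac{Z(S)}{Z(S\setminus\mathcal N_i)}\le\frac{Z(T)}{Z(T\setminus\mathcal N_i)}.$$
Together with (8), this proves (9).

By (9), if $S$ is positive, then $S\cup i$ is positive exactly when $Z(S\cup i)>0$. Consequently
$$g(S\cup i)=\big(g(S)-g(S\setminus\mathcal N_i)/m\big)_+.$$
This also holds when $S$ is not positive, since both sides then vanish. Hence
$$g(S)-g(S\cup i)=\min\{g(S),\ g(S\setminus\mathcal N_i)/m\}.$$
The right side is nonnegative, so $g$ is non-increasing. The right side is then non-increasing in $S$, which is supermodularity. $\square$

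**Theorem 3.2** *Fix an integer $K\ge1$.*

*(a) If $N_n/n^K\to\infty$, then $\limsup_n\operatorname{gap}_n(N_n)\le c_K\le1/\sqrt{2\pi K}$.*

*(b) If $N_n=o(n^2)$, then $\liminf_n\operatorname{gap}_n(N_n)\ge1/e=c_1$.*

*(c) If $N_n=o(n^{K+1})$, then $\liminf_n\operatorname{gap}_n(N_n)\ge1/\sqrt{4\pi K}-3K^{-3/4}$.*

**Proof:** (a) The largest $M$ with $1+\binom MK\le N_n$ satisfies $M/n\to\infty$. Apply Theorems 2.1 and 2.2, using $d\le n$.

(b) Given $\mathcal Q$, join two indices when some member of $\mathcal Q$ contains both, and let $g$ be the function of Lemma 3.4 for this graph. Put $\Phi_{\mathcal Q}(z)=E[g(S)]$, where $S$ contains each $i$ independently with probability $z_i$. The first and mixed second derivatives of this polynomial are averages of the corresponding differences of $g$. It is therefore regular, with values in $[0,1]$.

On cliques, $g(S)=(1-|S|/m)_+$. On independent sets, $g(S)=(1-1/m)^{|S|}$. This gives conditions 1 and 2 of Lemma 3.3 for $K=1$. It also gives
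$$E[\Phi_\emptyset(X)]=(1-1/n)^n,\qquad E[\Phi_*(X)]\le E|1-u(X)|\le m^{-1/2}.$$
Apply Lemma 3.3 with $C=1$ and $c=1/e-m^{-1/2}$, and let $m\to\infty$.

(c) Take $m\ge2K$, and put
$$\tau=K^{-3/4},\qquad\kappa=\frac1{2K\tau},\qquad\theta=(1+\kappa)^{-2},\qquad\nu=\frac1{\sqrt{4\pi K}}.$$
We may assume $\nu>3\tau$. For $T\subseteq[n]$ let
$$V(T)=\min\Big\{K,\ \big(2K-\max_{Q\in\mathcal Q}|T\cap Q|\big)_+\Big\},$$
where an empty maximum is $0$. Let $T$ contain each $i$ independently with probability $2Kz_i/m$, and define
$$t(z)=\frac{\theta}{2K^2}E[V(T)],\qquad\Phi_{\mathcal Q}(z)=\Gamma(u(z),t(z)).$$

Adding an element to $T$ lowers $V$ by $0$ or $1$. Hence $|\partial_it|\le\theta/(Km)$, and $|\partial_i\partial_jt|\le2\theta/m^2$ for $i\ne j$. Lemma 3.2 applies with $a=\theta\kappa$ and $b=\theta$, because $2a+a^2+b\le\theta(1+\kappa)^2=1$. So $\Phi_{\mathcal Q}$ is regular, and (7) gives $\Phi_{\mathcal Q}\le\Phi_{\mathcal Q}(0)\le1+\nu+\tau$.

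If $T$ lies inside a member of $\mathcal Q$, the maximum in $V$ equals $|T|$. If $T$ meets every member in at most $K$ elements, then $V(T)=K$. Since $T\subseteq\operatorname{supp}z$, conditions 1 and 2 of Lemma 3.3 hold.

For the empty family, $t=\theta/(2K)$. Using (7), $\sqrt\theta\ge1-\kappa$ and $\nu\kappa\le\tau/2$, we get
$$E[\Phi_\emptyset(X)]\ge\nu\sqrt\theta-m^{-1/2}\ge\nu-\tau/2-m^{-1/2}.$$
For the family $\{[n]\}$ and $z=X$, the size of $T$ is binomial with mean $2K$. Thus $E[V(T)]\le E\big|2K-|T|\big|\le\sqrt{2K}$, and $E[t(X)]\le K^{-3/2}=\tau^2$. By (7) and Jensen's inequality,
$$E[\Phi_*(X)]\le\tau/\sqrt{2\pi}+\tau+m^{-1/2}\le3\tau/2+m^{-1/2}.$$
Applying Lemma 3.3 and letting $m\to\infty$ yields
$$\liminf_n\operatorname{gap}_n(N_n)\ge\frac{\nu-2\tau}{1+\nu+\tau}\ge\nu-2\tau-\nu(\nu+\tau)\ge\nu-3\tau.$$
The last step uses $\nu^2\le\tau/12$ and $\nu\le1/3$. $\square$

Let $a(\varepsilon)$ be the infimum of the exponents $a$ for which $\limsup_n\operatorname{gap}_n(n^a)\le\varepsilon$. Parts (a) and (c) show that, as $\varepsilon\to0$,
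$$\frac{1-o(1)}{4\pi\varepsilon^2}\le a(\varepsilon)\le\Big\lceil\frac1{2\pi\varepsilon^2}\Big\rceil.$$
Parts (a) and (b) locate the first threshold exactly. The limiting gap is $1/e$ for every exponent strictly between $1$ and $2$, and it is at most $2/e^2$ for every exponent above $2$.

## 4 Example Functions

The first example compares the bounds numerically. The second returns to the network setting that motivated [6].

**Example #1:** Each of $n$ vehicles is available independently with probability $p=K/M$, and $np$ loads must be moved. The number of loads left behind is the admissible function
$$f(x)=\Big(np-\sum_ix_i\Big)_+.$$
Here $\Delta(f)=np$ and $\bar f\le\sqrt{np}$, while $\mathbf{HL_0}$ and the comonotone bound both equal $(1-p)np$. Their error is nearly the whole range when $p$ is small and $np$ is large.

Suppose $M$ divides $n$. Choose the permutations so that $w^1,\dots,w^M$ are the indicator vectors of $M$ disjoint groups of equal size. Then $f(w^A)=0$ whenever $|A|=K$, so $\mathbf B=\gamma np$. For $n=1000$ and $p=.1$, the values are as follows.

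| Bound | Evaluations | Value |
|---|---|---|
| $\mathbf{HL_0}$ and comonotone | 2 | 90.00 |
| $\mathbf B$ with $K=1$, $M=10$ | 11 | 34.87 |
| $\mathbf B$ with $K=2$, $M=20$ | 191 | 25.67 |
| $\mathbf B$ with $K=3$, $M=30$ | 4061 | 21.25 |
| Edmundson-Madansky (exact here) | $2^{1000}$ | 3.78 |

If instead $n=M$, then $\bar f=\gamma K=\mathbf B$. So for $p=K/M$, the weight $\gamma$ in Theorem 2.1 cannot be reduced.

**Example #2:** Consider a minimum cost flow problem in which $n$ links leaving one node have independent, bounded random capacities. Assume that the optimal cost $f$ is finite throughout $\Xi$. Then $f$ is convex and non-increasing. It is also supermodular, because links leaving a common node are substitutes (Gale and Politof [7]; see also [6]).

If each capacity is symmetrically distributed about the midpoint of its range, then $p^H=1/2$ and $d\le2$. Corollary 2.1 gives a guaranteed bound with expected error at most $\varepsilon\Delta(f)$ from at most $1+(18/\varepsilon)^{\lceil2/(\pi\varepsilon^2)\rceil}$ flow problems. This count depends neither on the number of random links nor on the rest of the network.

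## 5 Conclusion

The two-evaluation bound of Donohue and Birge belongs to a family of guaranteed bounds whose expected error can be made arbitrarily small, under the same assumptions, with polynomially many evaluations for each fixed accuracy. The cost grows quickly with the accuracy, and Section 3 shows that such growth is unavoidable for guaranteed procedures that rely on function evaluations. In the worst case over distributions, the family has the best possible limiting error for budgets strictly between linear and quadratic order, and it is within a factor $\sqrt2+o(1)$ of the best as $K\to\infty$. Whether $K^Ke^{-K}/K!$ is the exact limit for $K\ge2$ remains open.
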